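\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\def\t{\mathrm{T}}
\def\real{\mathbb{R}}
\def\tdomain{\mathcal{T}}
\def\win{\mathcal{I}}
\def\eps{\varepsilon}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\sd{\mathrm{sd}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\bf Dynamic Principal Component Analysis\\ Beyond the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic principal component analysis estimates the time-varying leading eigenvectors of a $p$-dimensional process from $n$ subjects, each measured with noise at $m$ times. In existing theory the risk stops improving with $m$ once it reaches the parametric rate. We show that this plateau disappears if the retained and discarded scores are uncorrelated as processes and the eigengap is also present in short increments. We consider centered Gaussian processes with an $s$-sparse leading eigenspace, a covariance matrix of smoothness $\alpha>1$, and Mat\'ern-type dependence of smoothness $\beta\le\alpha$, where $\beta$ is not an even integer. Assuming $\log(nm)\lesssim s\log(ep/s)$, we determine the pointwise minimax risk up to constants under both irregular and common designs. Let $\eps=s\log(ep/s)/n$ denote the parametric rate. For $\alpha=2$ and Ornstein--Uhlenbeck-type dependence, the risk under the irregular design passes through $(\eps/m)^{4/5}$, $\eps m^{-1/4}$ and $(\eps/\sqrt m)^{4/5}$ as $m$ grows. In general the middle rate is $\eps m^{-\beta/(\beta+1)^2}$. A cross-covariance of size $\eta$ between retained and discarded scores adds a term of exact order $\min(\eps,\eta^2)$. The estimator searches over supports and takes smoothness and sparsity as known, but it does not need to know $\eta$.
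\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) replaces many variables by a few linear combinations. When the variables are recorded repeatedly, the best combinations may change with time, which suggests performing PCA on the covariance matrix $\Sigma(t)$ at every $t$ \citep{berrendero}. \citet{huyao} developed this dynamic PCA (DPCA) for high-dimensional data in which $n$ subjects are each measured with noise at $m$ times. They smooth the raw covariance matrices and extract sparse eigenvectors. For twice differentiable $\Sigma$ and boundedly many nonzero loadings, their bound on the squared error decreases with $m$ until $m\asymp(n/\log p)^{1/4}$. From there on it stays at the parametric rate $\log p/n$.

Such a plateau is a standard feature of functional data analysis. It occurs for means and covariances \citep{caiyuan,zhangwang} and in the recent minimax theory of functional PCA \citep{bourarach,holzmann,yanyao}. In the worst case it cannot be removed for DPCA either. A subject with a constant trajectory supplies only one vector, so the lower bounds for static sparse PCA apply \citep{vulei,caimawu}. This example, however, says little about processes that fluctuate. The eigenvectors in DPCA are directions in $\real^p$, and a single trajectory can move along them many times. We ask how much the repeated measurements can then contribute.

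High-frequency statistics suggests a partial answer. A noisy Brownian-type path observed $m$ times carries about $\sqrt m$ usable increments \citep{gloter,munk}, and PCA can be applied to increments \citep{aitsahalia,chenmykland}. The target of that approach is the covariance of the increments rather than $\Sigma(t)$. Even when the two have the same eigenvectors, the corresponding rate $(n\sqrt m)^{-4/5}$ improves on $1/n$ only for $m\gg\sqrt n$.

In this work we find the minimax rate, and over a wide range of $m$ it is faster than both answers. Suppose that the retained and discarded scores are uncorrelated at all pairs of times, and that short increments also vary most in the retained directions. Let $\alpha$ and $\beta$ be the smoothness of $\Sigma$ and of the autocovariance, let $s$ be the sparsity, and put $\eps=s\log(ep/s)/n$. For centered Gaussian processes satisfying the conditions of Section \ref{sec:thm}, the minimax risk under the irregular design has order
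\begin{equation}\label{eq:rate}
\psi=\Big(\frac{\eps}{m}\Big)^{\frac{2\alpha}{2\alpha+1}}
+\min\bigg\{\frac{\eps}{m^{\beta/(\beta+1)^2}},\ \Big(\frac{\eps}{m^{1/(\beta+1)}}\Big)^{\frac{2\alpha}{2\alpha+1}}\bigg\},
\end{equation}
truncated at one. The common design adds $m^{-2\alpha}$.

This result has three consequences. First, there is no plateau. Under the irregular design the nonparametric rate continues past the usual threshold and is followed by two further regimes. The middle regime, whose exponent does not involve $\alpha$, is to our knowledge new. Second, visits can replace subjects, so that consistency is possible when $\log p\gg n$ and even when $n=1$. Third, a cross-covariance of size $\eta$ between retained and discarded scores changes the risk to $\psi+\min(\eps,\eta^2)$. This identifies the height of the plateau when there is one.

The estimator rests on the observation that the parametric part of the error of ordinary DPCA varies slowly in time. On a short window it is nearly a polynomial, and only this polynomial needs to be estimated from increments. Combining two measurements that are accurate in different frequency bands is the idea of complementary filtering \citep{higgins}. Our increments combine generalized quadratic variations \citep{istas} with pre-averaging \citep{jacod}. Two difficulties are specific to DPCA. Variable selection destroys the slow variation of the error, and the motion of the eigenvectors biases PCA of the increments. We overcome both with commutator equations, which are linear in the unknown projection.

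The article proceeds as follows. Section \ref{sec:dpca} introduces the model and the estimator. Section \ref{sec:thm} gives the assumptions and the rates under the two designs, and Section \ref{sec:conc} discusses limitations. All proofs are in the Appendix.

\section{Dynamic principal component analysis with increments}\label{sec:dpca}

\subsection{Dynamic principal components as processes}

We first fix notation. For matrices, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, $\langle A,B\rangle=\mathrm{Tr}(A^\t B)$ and $[A,B]=AB-BA$. Put $\|A\|_{[u]}=\max_{|S|\le u}\|A_{SS}\|$. For a matrix function $F$ of one or two variables, $\|F\|_{(a)}$ is the H\"older norm based on $\|\cdot\|$. It bounds all derivatives up to order $\lceil a\rceil-1$, and the H\"older constants of the highest ones with exponent $a-\lceil a\rceil+1$. The set $\mathcal P_s$ consists of the orthogonal projections of rank $d$ with at most $s$ nonzero rows.

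Let $X(t)\in\real^p$, $t\in\tdomain=[0,1]$, be a centered Gaussian process with autocovariance $C(t,t')=EX(t)X(t')^\t$, and let $\Sigma(t)=C(t,t)$. Denote the ordered eigenvalues of $\Sigma(t)$ by $\lambda_j(t)$ and its eigenvectors by $u_j(t)$. The scores are $\xi_j(t)=u_j(t)^\t X(t)$, and the target is $\Pi(t)=\sum_{j\le d}u_j(t)u_j(t)^\t$. For independent copies $X_i$ of $X$ we observe
\[
y_{il}=X_i(t_{il})+e_{il},\qquad e_{il}\sim N(0,\sigma^2I_p),\qquad i\le n,\ l\le m,
\]
where $\sigma>0$. Under the irregular design the $t_{il}$ are uniform on $\tdomain$, and under the common design $t_{il}=l/m$. All processes, errors and sampling times are independent.

Retained and discarded scores are always uncorrelated at equal times. Their dependence at different times is described by
\[
\Xi(t,t')=\Pi(t)C(t,t')\{I_p-\Pi(t')\}.
\]
We call the process \emph{decoupled} if $\Xi=0$. The following identity is linear in $\Pi$ on the left and is the basis of our method:
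\begin{equation}\label{eq:comm}
\Pi(t)C(t,t')-C(t,t')\Pi(t')=\Xi(t,t')-\Xi(t',t)^\t .
\end{equation}

\begin{remark}
Decoupling holds exactly when the DPCA reconstruction $\Pi(t)X(t)$ is the best linear predictor of $X(t)$ from the entire retained score curves. It holds whenever the score processes are independent. With constant eigenvectors, conditions of this kind underlie second-order source separation \citep{belouchrani}, PCA for time series \citep{chang} and weak separability \citep{lynch}.
\end{remark}

\subsection{Estimation in high dimensions}\label{subsec:est}

Fix $\alpha>1$ and $0<\beta\le\alpha$, with $\beta$ not an even integer. Put
\[
k=\lceil\alpha\rceil-1,\qquad K=3k,\qquad r=4k+3,\qquad s_*=(4K+5)s .
\]
To estimate $\Pi(t_0)$ we use three dyadic scales $h,\delta,\ell$, specified in Section \ref{subsec:tuning}. The \emph{window} $\win$ is the dyadic interval of length $\ell$ containing $t_0$. The dyadic intervals of length $h$ are called \emph{cells}. Divide each cell into $K+1$ equal parts, call their midpoints \emph{nodes}, and let $\mathcal G$ be the set of nodes in $\win$. The window is also divided into $M=\ell/\delta$ \emph{bins} of length $\delta$, with left endpoints $t_1,\dots,t_M$. Write $x(t)=(t-t_0)/\ell$. Split the subjects into two nearly equal groups $\mathcal D_1,\mathcal D_2$. If $n=1$, both groups consist of the single subject.

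\emph{Step 1: ordinary DPCA.} Given $t$, let $N_i$ be the number of visits of subject $i$ in the cell containing $t$, and let $\pi_h=P(N_i\ge1)$. Let $T$ be uniform on this cell, or on its grid points under the common design. Let $\mathsf K_t$ be the polynomial of degree at most $k$ such that $E\{\mathsf K_t(T)g(T)\}=g(t)$ for all polynomials $g$ of degree at most $k$. Put $\omega_{il}=\mathsf K_t(t_{il})/(\pi_hN_i)$ for visits in the cell and $\omega_{il}=0$ otherwise. Define
\[
\hat\Sigma(t)=\frac1{|\mathcal D_1|}\sum_{i\in\mathcal D_1}\sum_l\omega_{il}\,y_{il}y_{il}^\t,
\qquad
\bar\Pi(t)\in\mathop{\arg\max}_{P\in\mathcal P_s}\langle\hat\Sigma(t),P\rangle .
\]

\emph{Step 2: a pilot with a nearly polynomial error.} The support of $\bar\Pi(t)$ may jump between nodes, so we select the projections jointly. Over $P(t)\in\mathcal P_s$, $t\in\mathcal G$, and matrix polynomials $Q$ of degree at most $2k$, solve
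\begin{equation}\label{opt:pilot}
\min\ \max_{t\in\mathcal G}\big\|[P(t),\hat\Sigma(t)]-Q(t)\big\|_{[s_*]}
\qquad s.t.\quad \max_{t\in\mathcal G}\|P(t)-\bar\Pi(t)\|\le\gamma_1\tau .
\end{equation}
On each cell, interpolate the solution at the $K+1$ nodes by a polynomial of degree at most $K$. This defines the pilot $\tilde\Pi$ on $\win$.

\emph{Step 3: correction by increments.} Write
\[
\Delta_a^rf(t)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(t+ja),
\]
and take $a=\delta/(r+1)$. Bin $b$ contains the \emph{blocks} $(t_b+ja,\,t_b+ja+\theta a]$, $0\le j\le r$. Call a subject \emph{regular} if each of the $2r$ equal parts of every block contains between one half and twice $m\theta a/(2r)$ of its visits. This step uses only the $n'$ regular subjects of $\mathcal D_2$.

On each block, fit a polynomial of degree $r-1$ to the data of subject $i$ by least squares, and evaluate it at the left endpoint. The $r$-th difference of these $r+1$ values has the form $\sum_lw_{ibl}y_{il}$. For a symmetric matrix function $A$ on $\win$ and $0\le j\le K$, put
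\begin{gather*}
z_{ib}(A)=\sum_lw_{ibl}A(t_{il})y_{il},\\
\hat T_j(A)=\frac1{n'M\delta^\beta}\sum_{i,b}x(t_b)^jz_{ib}(A)z_{ib}(I_p)^\t,\qquad
\hat G_j(A)=\hat T_j(A)-\hat T_j(A)^\t .
\end{gather*}
By \eqref{eq:comm}, $\hat G_j(\Pi)$ has mean exactly zero for a decoupled process, however the eigenvectors move.

Let $\check\Pi$ maximize $\langle\hat T_0(I_p),P\rangle$ over $\mathcal P_s$. Let $\mathcal B$ be the set of symmetric matrix polynomials of degree at most $K$ with at most $2(K+1)s$ nonzero rows. Over $P\in\tilde\Pi+\mathcal B$, solve
\begin{equation}\label{opt:main}
\begin{aligned}
\min\quad &F(P)=\sup_{\win}\|P^2-P\|+\max_{j\le K}\|\hat G_j(P)\|_{[s_*]}\\
s.t.\quad &\sup_{\win}\|P-\check\Pi\|\le\gamma_2 .
\end{aligned}
\end{equation}
Given a solution $\hat P$, let $\hat\Pi^1$ project onto the $d$ leading eigenvectors of $\hat P(t_0)$. If $n'=0$ or \eqref{opt:main} is infeasible, let $\hat\Pi^1$ be any projection of rank $d$.

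\emph{Step 4: safeguard.} If $\tau\le1$ and $\|\hat\Pi^1-\bar\Pi(t_0)\|>\gamma_1\tau$, return $\hat\Pi(t_0)=\bar\Pi(t_0)$. Otherwise return $\hat\Pi(t_0)=\hat\Pi^1$.

\subsection{Tuning parameters}\label{subsec:tuning}

Recall that $\eps=s\log(ep/s)/n$. We take
\begin{gather*}
h=(\eps/m)^{\frac1{2\alpha+1}},\qquad \delta=m^{-\frac1{\beta+1}},\\
\ell_1=\delta^{\frac1{\beta+1}},\qquad \ell_2=(\eps\delta)^{\frac1{2\alpha+1}},\qquad \ell=\ell_1\vee\ell_2 .
\end{gather*}
Under the common design, $h$ is replaced by $h\vee\{(2k+2)/m\}$. Put
\begin{equation}\label{eq:rho}
\tau^2=h^{2\alpha}+\eps,\qquad \rho^2=h^{2\alpha}+\eps\delta/\ell .
\end{equation}
Then $\rho^2=\psi$ under the irregular design, and $\rho^2\asymp\psi+m^{-2\alpha}$ under the common design. If $\rho\ge1$, any projection of rank $d$ may be returned. Otherwise we round $h,\delta,\ell$ up to powers of two, which affects only constants.

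These choices have a simple meaning. At scale $\delta$ the variance $\delta^\beta$ of an increment equals the variance $1/(m\delta)$ of the averaged noise. A window thus contains $\ell/\delta$ usable increments per subject, and the correction has variance $\eps\delta/\ell$. The slowly varying error of the pilot differs from a polynomial by $(\eps\ell^\beta)^{1/2}$, and balancing the two terms gives $\ell_1$. Without a pilot the approximation error is $\ell^\alpha$, which gives $\ell_2$.

Accordingly, if $\ell_2\ge\ell_1$ we omit Step 2 and set $\tilde\Pi=0$. If $m<m_0$ we return $\bar\Pi(t_0)$. The constants $\gamma_1,m_0$ are sufficiently large and $\theta,\gamma_2$ are sufficiently small, depending only on the fixed parameters in Section \ref{sec:thm}. In particular, $h\le\ell$ when $m\ge m_0$.

\section{Theoretical results}\label{sec:thm}

We regard $\alpha,\beta,d,\sigma$ and a constant $L$ as fixed. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them. For a class $\mathcal F$ of processes, the pointwise minimax risk is
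\[
\mathcal R(\mathcal F)=\sup_{t\in\tdomain}\ \inf_{\hat\Pi}\ \sup_{X\in\mathcal F}E\|\hat\Pi-\Pi(t)\|_F^2 .
\]
Let $\kappa$ be the Mat\'ern correlation function with spectral density proportional to $(1+\omega^2)^{-(\beta+1)/2}$. For $\beta=1$ it is the Ornstein--Uhlenbeck correlation $e^{-|t|}$.

\begin{assumption}\label{as:gap}
$\lambda_d(t)-\lambda_{d+1}(t)\ge1/L$ for every $t$.
\end{assumption}

\begin{assumption}\label{as:sparse}
$\Pi(t)\in\mathcal P_s$ for every $t$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\|\Sigma\|_{(\alpha)}\le L$ and $\|C\|_{(\beta)}\le L$. Moreover, for all finite families of times $t_l\in\tdomain$ and vectors $a_l\in\real^p$,
\begin{equation}\label{eq:dom}
\var\Big\{\sum_la_l^\t X(t_l)\Big\}\le L\sum_{l,l'}\kappa(t_l-t_{l'})\,a_l^\t a_{l'} .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:inc}
If $0<a\le1/L$ and $[t,t+ra]\subset\tdomain$, then for all unit vectors $u,v$ with $\Pi(t)u=u$ and $\Pi(t)v=0$,
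\[
\var\{u^\t\Delta_a^rX(t)\}-\var\{v^\t\Delta_a^rX(t)\}\ge a^\beta/L .
\]
\end{assumption}

\begin{assumption}\label{as:couple}
$\|\Xi\|_{(\beta)}\le\eta$.
\end{assumption}

\begin{assumption}\label{as:dim}
$d<s\le p/8$ and $\log(nm)\le Ls\log(ep/s)$.
\end{assumption}

Let $\mathcal F(s,\eta)$ be the class of centered Gaussian processes satisfying Assumptions \ref{as:gap}--\ref{as:couple}. Assumption \ref{as:sparse} lets the support change with time and puts no lower bound on nonzero loadings. Condition \eqref{eq:dom} limits the correlation between distant increments. It does not require stationarity or a spiked covariance. Assumption \ref{as:inc} is the eigengap for increments. Assumption \ref{as:couple} means decoupling when $\eta=0$, and it is no restriction when $\eta$ is a large constant. The second condition in Assumption \ref{as:dim} holds whenever $p\ge(nm)^{1/L}$.

The next lemma shows that if the scores are independent processes with correlation $\kappa$, the ordinary eigengap already implies the gap for increments. Let $\zeta(t)\in\real^p$ have independent centered Gaussian coordinates with covariance $\kappa$.

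\begin{lemma}\label{lem:example}
Let $X(t)=A(t)\zeta(t)$, where $\|A\|_{(\alpha)}\le L'$ and $\lambda_d(t)-\lambda_{d+1}(t)\ge1/L'$. Then Assumptions \ref{as:gap}, \ref{as:smooth} and \ref{as:inc} hold with $L$ depending only on $L',\alpha,\beta$. If the columns of $A(t)$ are $\lambda_j(t)^{1/2}u_j(t)$, $j=1,\dots,p$, then $X$ is decoupled.
\end{lemma}

From now on $L$ is larger than a constant depending on $\alpha$ and $\beta$, so that the class contains the processes used in the lower bounds.

\subsection{Rate of convergence under the irregular design}

\begin{theorem}\label{thm:irr}
Under the irregular design and Assumption \ref{as:dim}, for all $n,m\ge1$ and $\eta\ge0$,
\[
\mathcal R\{\mathcal F(s,\eta)\}\asymp1\wedge\big\{\psi+\min(\eps,\eta^2)\big\},
\]
where $\psi$ is given by \eqref{eq:rate}. The upper bound is attained by the estimator of Section \ref{subsec:est}, which does not depend on $\eta$.
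\end{theorem}

Comparing the three terms of $\psi$ gives the phase diagram.

\begin{corollary}\label{cor:phase}
In Theorem \ref{thm:irr}, let $\eta=0$ and $\eps\le1$. Put
\[
\vartheta=\frac{\beta}{(\beta+1)^2},\qquad m_1=\eps^{-1/\{2\alpha-(2\alpha+1)\vartheta\}},\qquad m_2=\eps^{-(\beta+1)^2/(2\alpha-\beta)} .
\]

(1) When $m\le m_1$, the risk has order $(\eps/m)^{2\alpha/(2\alpha+1)}$.

(2) When $m_1\le m\le m_2$, the risk has order $\eps m^{-\vartheta}$.

(3) When $m\ge m_2$, the risk has order $(\eps m^{-1/(\beta+1)})^{2\alpha/(2\alpha+1)}$.
\end{corollary}

For $\alpha=2$ and $\beta=1$, the transitions occur at $m_1=\eps^{-4/11}$ and $m_2=\eps^{-4/3}$. Nothing happens at the usual threshold $\eps^{-1/4}$. Throughout $\eps^{-1/4}\ll m\ll\eps^{-4/3}$, the risk is of smaller order than both the parametric rate $\eps$ and the high-frequency rate $(\eps/\sqrt m)^{4/5}$. In case (3) with $\beta=1$, the exponent of $m$ is the one known for spot volatility \citep{munk}.

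Theorem \ref{thm:irr} also covers $\eps>1$. It shows that the risk over $\mathcal F(s,0)$ tends to zero if and only if $s\log(ep/s)=o(nm^{1/(\beta+1)})$.

\subsection{Rate of convergence under the common design}

\begin{theorem}\label{thm:com}
Under the common design and Assumption \ref{as:dim}, for all $n,m\ge1$ and $\eta\ge0$,
\[
\mathcal R\{\mathcal F(s,\eta)\}\asymp1\wedge\big\{m^{-2\alpha}+\psi+\min(\eps,\eta^2)\big\},
\]
and the upper bound is attained by the estimator of Section \ref{subsec:est}.
\end{theorem}

For decoupled processes and $\eps\le1$ there are now four regimes. The risk has order $m^{-2\alpha}$ up to $m=\eps^{-1/(2\alpha)}$, and afterwards it follows Corollary \ref{cor:phase}. The usual threshold thus marks only the point beyond which the two designs have the same rate.

\subsection{Weak sparsity and the sources of the plateau}

The results extend to the $l_q$ sparsity studied by \citet{huyao}. Fix $0<q\le1$ and $R_q\ge2$. Define $\mathcal F_q$ like $\mathcal F(s,0)$, but replace Assumption \ref{as:sparse} by the condition that the range of each $\Pi(t)$ has an orthonormal basis of vectors with $\|u\|_q^q\le R_q$.

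\begin{corollary}\label{cor:lq}
Let $p\ge nm$ and let $p$ exceed a constant. Put $\eps_0=\log p/n$, $\vartheta=\beta/(\beta+1)^2$ and $g=2/(2-q)$. Under the irregular design, $\mathcal R(\mathcal F_q)\asymp1\wedge\psi_q$, where
\[
\psi_q=\Big(\frac{\eps_0}m\Big)^{\frac{2\alpha}{2\alpha g+1}}+\min\bigg\{\Big(\frac{\eps_0}{m^\vartheta}\Big)^{1-q/2},\ \Big(\frac{\eps_0}{m^{1/(\beta+1)}}\Big)^{\frac{2\alpha}{2\alpha g+1}}\bigg\}.
\]
Under the common design the same holds with $m^{-2\alpha}$ added to $\psi_q$. The constants may also depend on $q$ and $R_q$.
\end{corollary}

Theorems \ref{thm:irr} and \ref{thm:com} show that the plateau returns when $\eta^2\gtrsim\eps$. It also returns if the gap for increments is dropped, or if one diagonalizes a smoothed covariance matrix.

\begin{proposition}\label{prop:plateau}
Under either design and Assumption \ref{as:dim}, the following hold for every $m$.

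(a) If Assumption \ref{as:inc} is removed from the definition of $\mathcal F(s,0)$, the minimax risk is $\gtrsim1\wedge\eps$.

(b) There is a process in $\mathcal F(s,0)$ with the following property. Let the weights $w_{il}$ depend only on the design, with $\sum w_{il}=1$ and $\sum|w_{il}|\le L$. Then the leading rank-$d$ eigenprojection of $\sum w_{il}y_{il}y_{il}^\t$, computed on the true support, has risk $\gtrsim1/n$.
\end{proposition}

\section{Concluding remarks}\label{sec:conc}

For the Gaussian processes considered here, whose increments retain the eigengap, the benefit of dense sampling is limited only by the cross-covariance between retained and discarded scores. When that cross-covariance vanishes, the risk keeps decreasing polynomially in $m$.

Several restrictions remain. Like the minimax estimator of \citet{vulei}, ours searches over supports, and we claim no computational efficiency. It takes $\alpha,\beta,s$ and the constants of the class as known. We assume Gaussianity and smoothness in operator norm, which are stronger than the marginal and entrywise conditions of \citet{huyao}. The mean is taken to be zero, although under the common design with $n\ge2$ any mean can be removed by differencing pairs of subjects. Without the second condition of Assumption \ref{as:dim}, the same proof gives the upper bounds with $\log(nm)$ added to $s\log(ep/s)$, which leaves a logarithmic gap in low dimensions. Adaptation to $\beta$ and fast algorithms are natural next questions.

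\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Auxiliary lemmas}

We use the following standard facts. On polynomials of bounded degree on a unit interval, the supremum norm is equivalent to the largest coefficient and to the root mean square over a sufficiently fine regular grid. Interpolation of bounded degree at equally spaced points is bounded in supremum norm. These statements hold for matrix polynomials with constants free of $p$, as is seen by considering $u^\t P(t)v$. By the contour formula for spectral projections, Assumptions \ref{as:gap} and \ref{as:smooth} imply $\|\Pi\|_{(\alpha)}\lesssim1$.

Since $\beta/2$ is not an integer, $\kappa(t)=g_1(t^2)+|t|^\beta g_2(t^2)$ with $g_1,g_2$ entire \citep[Chapter 2]{stein}. Hence, on $[-1,1]$,
\begin{equation}\label{eq:matern}
\|\kappa\|_{(\beta)}\lesssim1,\qquad |\kappa^{(k+3)}(t)|\lesssim|t|^{\beta-k-3}\quad(t\ne0).
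\end{equation}
The reproducing kernel Hilbert space $\mathcal H$ of $\zeta$, on $\tdomain$ or on $\real$, is the Sobolev space of order $\nu=(\beta+1)/2$. As $\nu<\alpha$, the Leibniz rule in the Sobolev--Slobodeckij norm gives the dimension-free bound
\begin{equation}\label{eq:mult}
\|Af\|_{\mathcal H}\lesssim\|A\|_{(\alpha)}\|f\|_{\mathcal H}.
\end{equation}
Constant functions on $\tdomain$ belong to $\mathcal H$. Therefore, for some $c>0$,
\begin{equation}\label{eq:const}
\kappa(t-t')-c\ \text{ is a positive semidefinite kernel on }\tdomain .
\end{equation}

\begin{lemma}\label{lem:basic}
(a) Suppose $\|C\|_{(\beta)}\lesssim1$. On any interval of length $a$ there is a random polynomial $\tilde X$ of degree at most $\lfloor\beta/2\rfloor$, linear in $X$, such that $\sd[v^\t\{X(t)-\tilde X(t)\}]\lesssim a^{\beta/2}$ for all unit $v$ and all $t$ in the interval.

(b) Let $\Gamma$ be symmetric, with $\|\Gamma\|\lesssim1$, $d$-th eigengap $\gtrsim1$ and leading projection $\Pi$. Then $\langle\Gamma,\Pi-P\rangle\asymp\|\Pi-P\|_F^2$ for every projection $P$ of rank $d$. If $\hat P$ maximizes $\langle\hat\Gamma,P\rangle$ over $\mathcal P_s$, then for every $\Pi^\circ\in\mathcal P_s$,
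\[
\|\hat P-\Pi\|\lesssim\|\hat\Gamma-\Gamma\|_{[2s]}+\|\Pi^\circ-\Pi\| .
\]

(c) Let $g,g'$ be jointly Gaussian centered vectors with covariance matrices $V,V'$. With probability at least $1-2e^{-y}$,
\[
|g^\t g'-Eg^\t g'|\lesssim\|V'\|^{1/2}\big\{(y\,\mathrm{Tr}V)^{1/2}+y\|V\|^{1/2}\big\}.
\]
\end{lemma}

\begin{proof}
(a) Let $\tilde X$ interpolate $X$ at $\lfloor\beta/2\rfloor+1$ equally spaced points. The error is $\sum_lc_lX(t_l)$, where the $c_l$ are bounded and annihilate polynomials of degree at most $\lfloor\beta/2\rfloor$. Its covariance is $\sum c_lc_{l'}C(t_l,t_{l'})$. The Taylor polynomial of $C$ has total degree $\lceil\beta\rceil-1\le2\lfloor\beta/2\rfloor+1$, so each monomial is annihilated in one of the two variables. The remainder is $O(a^\beta)$.

(b) This is the curvature argument of \citet{vulei}. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Gamma$ and put $p_j=u_j^\t Pu_j$. Then
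\[
\langle\Gamma,\Pi-P\rangle=\sum_{j\le d}\lambda_j(1-p_j)-\sum_{j>d}\lambda_jp_j,\qquad
\sum_{j\le d}(1-p_j)=\sum_{j>d}p_j=\tfrac12\|\Pi-P\|_F^2 ,
\]
which proves the first claim. By optimality of $\hat P$,
\[
\langle\Gamma,\Pi-\hat P\rangle\le\langle\Gamma,\Pi-\Pi^\circ\rangle+\sqrt{2d}\,\|\hat\Gamma-\Gamma\|_{[2s]}\|\hat P-\Pi^\circ\|_F ,
\]
and the second claim follows.

(c) Write $g=AZ$ and $g'=A'Z$ with $Z$ standard normal. The Hanson--Wright inequality \citep{rudelson} gives $|Z^\t BZ-\mathrm{Tr}B|\lesssim\sqrt y\|B\|_F+y\|B\|$ with probability at least $1-2e^{-y}$. Take $B=A^\t A'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:example}]
We have $C(t,t')=\kappa(t-t')A(t)A(t')^\t$, so the H\"older bounds follow from \eqref{eq:matern} and $\beta\le\alpha$. The left side of \eqref{eq:dom} equals $\sup_{\|f\|_{\mathcal H}\le1}\{\sum a_l^\t A(t_l)f(t_l)\}^2$, so \eqref{eq:dom} follows from \eqref{eq:mult}.

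On $[t,t+ra]$, the function $A-A(t)$ is within $O(a^\alpha)$ of a polynomial of degree at most $k$ and size $O(a)$. Apply Lemma \ref{lem:basic}(a) to $\zeta$, and note that $\Delta_a^r$ annihilates the product of the two polynomials. For unit $v$ this gives
\[
\sd[v^\t\{\Delta_a^rX(t)-A(t)\Delta_a^r\zeta(t)\}]\lesssim a^\alpha+a^{1+\beta/2}=o(a^{\beta/2}).
\]
Next, $a^{-\beta}\var\{\Delta_a^r\zeta_1(t)\}$ is a constant multiple of
\[
\int\{2\sin(\omega/2)\}^{2r}(a^2+\omega^2)^{-\nu}d\omega,
\]
so it tends to some $c_*\in(0,\infty)$ as $a\to0$. Thus $a^{-\beta}\cov\{\Delta_a^rX(t)\}\to c_*\Sigma(t)$ in operator norm, uniformly in $t$, $p$ and $A$. This proves Assumption \ref{as:inc}. In the last case of the lemma, the scores $\xi_j=\lambda_j^{1/2}\zeta_j$ are independent processes.
\end{proof}

For the upper bounds we replace Assumption \ref{as:sparse} by a weaker condition:
\begin{equation}\label{eq:approx}
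\text{for each $t$ there is }\Pi^\circ(t)\in\mathcal P_s\text{ with }\|\Pi^\circ(t)-\Pi(t)\|\lesssim\rho .
\end{equation}
In Lemmas \ref{lem:cov}--\ref{lem:inc} we assume that $\rho$ is below a small constant. Except in Lemma \ref{lem:cov}(a), we also assume $m\ge m_0$. Then $\ell$ and $1/M$ are small as well.

Note that $\rho\le\tau$. If $\ell_1>\ell_2$, then $\eps<\ell_1^{2\alpha-\beta}\le\ell_1^\beta$ and $\eps\ell_1^\beta=\eps\delta/\ell_1\le\rho^2$. In that case $n\ge2$, $\tau\le1$ and
\begin{equation}\label{eq:scales}
(\eps\ell^\beta)^{1/2}+\ell^\alpha\tau+\tau^2\lesssim\rho .
\end{equation}

``With high probability'' means with probability $1-O\{1/(nm)\}$. By the usual net argument, $\|A\|_{[2s_*]}\le2\max|u^\t Av|$, where the maximum is over $\exp\{O(n\eps)\}$ fixed pairs of unit vectors. For symmetric $A$ one can take $u=v$. There are $O(nm)$ nodes, and $\log(nm)\lesssim n\eps$. Hence bounds that fail with probability $2e^{-y}$, with $y$ a large multiple of $n\eps$, hold with high probability simultaneously over the net and the nodes.

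\begin{lemma}\label{lem:cov}
Let $\tau\le1$ and $\Gamma(t)=\Sigma(t)+\sigma^2I_p$. The following hold with high probability.

(a) For $t\in\mathcal G\cup\{t_0\}$, $\|\hat\Sigma(t)-\Gamma(t)\|_{[2s_*]}\lesssim\tau$ and $\|\bar\Pi(t)-\Pi(t)\|\lesssim\tau$.

(b) If $\ell_1>\ell_2$, there is a matrix polynomial $W$ of degree at most $k$ such that $\|\hat\Sigma(t)-\Gamma(t)-W(t)\|_{[2s_*]}\lesssim\rho$ for all $t\in\mathcal G$.
\end{lemma}

\begin{proof}
For (a), put $\tilde X_i=0$ and $\mu=1$. For (b), take $\tilde X_i$ from Lemma \ref{lem:basic}(a) on $\win$ and put $\mu=\ell^\beta$. In both cases let $W$ be the average of $\tilde X_i\tilde X_i^\t-E\tilde X_i\tilde X_i^\t$ over $\mathcal D_1$. Its degree is at most $2\lfloor\beta/2\rfloor\le k$.

We first control the design. Fix $t$. For $0\le j\le k$ define
\begin{gather*}
f_{ij}=\sum_l\omega_{il}\Big(\frac{t_{il}-t}h\Big)^j-1\{j=0\},\qquad a_i=\sum_l|\omega_{il}|,\\
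b_i^2=\sum_jf_{ij}^2+\sum_l\omega_{il}^2+\mu a_i^2 .
\end{gather*}
The polynomial $\mathsf K_t$ is bounded on the cell. Hence $a_i\lesssim1\{N_i\ge1\}/\pi_h$ and $b_i\lesssim1/\pi_h$.

Under the irregular design, the visits in the cell are independent and uniform given $N_i$, so $Ef_{ij}=0$. Also $1/\pi_h\le1+1/(mh)$ and $E(N_i^{-1};N_i\ge1)\le\pi_h\wedge\{2/(mh)\}$. It follows that
\[
Ef_{ij}^2+E\sum_l\omega_{il}^2\lesssim\frac{1-\pi_h}{\pi_h}+\frac{E(N_i^{-1};N_i\ge1)}{\pi_h^2}\lesssim\frac1{mh}.
\]
We have $\eps/(mh)\le h^{2\alpha}$ and $\eps/\pi_h\lesssim\tau^2\le1$. Denoting averages over $\mathcal D_1$ by bars, Bernstein's inequality gives, with high probability,
\begin{equation}\label{eq:design}
|\bar f_j|\lesssim h^\alpha+\tau^2,\qquad \bar a\lesssim1,\qquad \overline{b^2}\lesssim\frac1{mh}+\mu+\frac{\eps}{\pi_h^2}.
\end{equation}
Under the common design $f_{ij}=0$ and $\pi_h=1$, and \eqref{eq:design} holds deterministically.

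Now condition on a design satisfying \eqref{eq:design}. Taylor expansion of $\Gamma$ gives $\|E\hat\Sigma(t)-\Gamma(t)\|\lesssim h^\alpha+\tau^2$. For a unit vector $v$, write $Y=v^\t X_i$, $\tilde Y=v^\t\tilde X_i$ and $e_l=v^\t e_{il}$. Then
\begin{align*}
\sum_l\omega_{il}(v^\t y_{il})^2-\tilde Y(t)^2
={}&\Big\{\sum_l\omega_{il}\tilde Y(t_{il})^2-\tilde Y(t)^2\Big\}+\sum_l\omega_{il}(Y^2-\tilde Y^2)(t_{il})\\
&+\sum_l\omega_{il}\{2Y(t_{il})e_l+e_l^2\}.
\end{align*}
The first term is a linear combination of the $f_{ij}$ whose coefficients are bounded in $L^2$. The second has $L^2$ norm $O(a_i\mu^{1/2})$, and the third has variance $O(\sum_l\omega_{il}^2)$. The left side is thus a Gaussian quadratic form with standard deviation $O(b_i)$. After centering, its sub-exponential norm is also $O(b_i)$.

Applying Bernstein's inequality across subjects and adding the bias, we obtain
\begin{align*}
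\|\hat\Sigma(t)-\Gamma(t)-W(t)\|_{[2s_*]}&\lesssim h^\alpha+\tau^2+\big(\eps\,\overline{b^2}\big)^{1/2}+\eps/\pi_h\\
&\lesssim h^\alpha+(\eps\mu)^{1/2}+\tau^2 .
\end{align*}
Part (a) now follows with Lemma \ref{lem:basic}(b), and part (b) with \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:pilot}
With high probability there is $B^*\in\mathcal B$ such that
\[
\sup_\win\|\tilde\Pi+B^*-\Pi\|\lesssim\rho,\qquad \sup_\win\|B^*\|\lesssim1 .
\]
If $\ell_1>\ell_2$, then also $\sup_\win\|\tilde\Pi-\Pi\|\lesssim\tau$.
\end{lemma}

\begin{proof}
Let $\Pi^\sharp$ be the polynomial of degree at most $k$ interpolating $\Pi^\circ$ at $k+1$ equally spaced points of $\win$. It has at most $(k+1)s$ nonzero rows, and $\sup_\win\|\Pi^\sharp-\Pi\|\lesssim\ell^\alpha+\rho$. If $\ell_2\ge\ell_1$, then $\tilde\Pi=0$ and $\ell^\alpha\lesssim\rho$, so we take $B^*=\Pi^\sharp$. Assume from now on that $\ell_1>\ell_2$ and that the event of Lemma \ref{lem:cov} holds.

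We first show that the commutator of the pilot error with $\Sigma$ is nearly a polynomial. For large $\gamma_1$, $\Pi^\circ$ is feasible in \eqref{opt:pilot}. On $\mathcal G$ we have $\|W\|_{[2s_*]}\lesssim\tau$ and
\[
[\Pi^\circ,\hat\Sigma]-[\Pi^\sharp,W]=[\Pi^\circ-\Pi,\Sigma]+[\Pi^\circ,\hat\Sigma-\Gamma-W]+[\Pi^\circ-\Pi^\sharp,W].
\]
If $A$ is symmetric with at most $s_*$ nonzero rows, then $\|[A,B]\|_{[s_*]}\le2\|A\|\|B\|_{[2s_*]}$. By \eqref{eq:scales}, the right side above is therefore $O(\rho)$ in $\|\cdot\|_{[s_*]}$. Since $[\Pi^\sharp,W]$ has degree at most $2k$, the minimum in \eqref{opt:pilot} is $O(\rho)$.

Put $\Theta=\tilde\Pi-\Pi^\circ$ on $\mathcal G$. Then $\|\Theta\|\lesssim\tau$ and $\|[\Theta,\hat\Sigma-\Gamma]\|_{[s_*]}\lesssim\tau^2\lesssim\rho$. Subtracting the approximations for $\tilde\Pi$ and $\Pi^\circ$, we find a polynomial $Q$ of degree at most $2k$ with
\begin{equation}\label{eq:theta}
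\big\|[\Theta,\Sigma]-Q\big\|_{[s_*]}\lesssim\rho,\qquad \|Q\|_{[s_*]}\lesssim\tau\qquad\text{on }\mathcal G .
\end{equation}

Next we invert the commutator. Choose $K+1$ nodes of $\mathcal G$ with spacing $\ell/(K+1)$, and call them anchors. Fix any $t^*\in\mathcal G$, and let $\mathcal G^*$ consist of $t^*$ and the anchors. Let $S$ contain the nonzero rows of $\Pi^\circ(t_0)$ and those of $\Pi^\circ(t)$ and $\tilde\Pi(t)$ for $t\in\mathcal G^*$. Then $|S|\le(2K+5)s\le s_*$.

By interlacing and \eqref{eq:approx}, the $d$-th eigengap of $\Sigma_{SS}(t_0)$ is at least $1/L-O(\rho)$. Since $\ell$ is small, a single contour of bounded length encloses exactly the $d$ leading eigenvalues of $\Sigma_{SS}(t)$ for all $t\in\win$, at distance $\gtrsim1$ from the spectrum. With $R_z(t)=\{z-\Sigma_{SS}(t)\}^{-1}$, define
\[
\Pi_S(t)=\frac1{2\pi\mathrm i}\oint R_z(t)\,dz,\qquad
\Phi_t(A)=\Big[\frac1{2\pi\mathrm i}\oint R_z(t)AR_z(t)\,dz,\ \Pi_S(t)\Big].
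\]
The linear maps $\Phi_t$ have bounded $\alpha$-H\"older norm in $t$. On $\win$ they are thus within $O(\ell^\alpha)$ of a polynomial in $t$ of degree at most $k$.

Let $t\in\mathcal G^*$, and identify matrices supported on $S\times S$ with their restrictions. Since $\langle\Sigma,\Pi_S\rangle\ge\langle\Sigma,\Pi^\circ\rangle$, Lemma \ref{lem:basic}(b) gives $\|\Pi_S-\Pi^\circ\|\lesssim\rho$. Because $\tilde\Pi$ and $\Pi^\circ$ are projections,
\[
[[\Theta,\Pi^\circ],\Pi^\circ]=\Theta-\Theta^2+2\Pi^\circ\Theta^2\Pi^\circ .
\]
The identity $R_z[\Theta,\Sigma_{SS}]R_z=[\Theta,R_z]$ then yields
\[
\Phi_t([\Theta,\Sigma]_{SS})=[[\Theta,\Pi_S],\Pi_S]=\Theta+O(\tau^2+\rho\tau).
\]
By \eqref{eq:theta} and \eqref{eq:scales}, $\Theta(t)=\Phi_t\{Q_{SS}(t)\}+O(\rho)$ on $\mathcal G^*$. Replacing $\Phi_t$ by its polynomial approximation costs $O(\ell^\alpha\tau)=O(\rho)$. So on $\mathcal G^*$, $\Theta$ is within $O(\rho)$ of a polynomial of degree at most $3k=K$.

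Let $-B^*$ be the interpolant of $\Theta$ at the anchors. It belongs to $\mathcal B$, has size $O(\tau)$ and does not depend on $t^*$. By boundedness of interpolation, $\|\Theta(t^*)+B^*(t^*)\|\lesssim\rho$. Hence $\tilde\Pi+B^*=\Pi+O(\rho)$ on all of $\mathcal G$. On each cell, $\tilde\Pi+B^*$ is a polynomial of degree at most $K$, and $\Pi$ is within $O(h^\alpha)$ of one. The bound therefore extends to $\win$, and the last claim follows from $\sup_\win\|B^*\|\lesssim\tau$.
\end{proof}

Given the design, define the population counterparts of Step 3 by
\begin{align*}
D_b&=\frac1{n'\delta^\beta}\sum_i\sum_{l,l'}w_{ibl}w_{ibl'}C(t_{il},t_{il'}),\\
L_b(A)&=\frac1{n'\delta^\beta}\sum_i\sum_{l,l'}w_{ibl}w_{ibl'}\{A(t_{il})C(t_{il},t_{il'})-C(t_{il},t_{il'})A(t_{il'})\},
\end{align*}
and $G_j(A)=M^{-1}\sum_bx(t_b)^jL_b(A)$. For fixed symmetric $A$, the measurement errors contribute a symmetric matrix to $E\hat T_j(A)$, so $E\hat G_j(A)=G_j(A)$. For constant $A$ we have $L_b(A)=[A,D_b]$. Put $\Pi_0=\Pi^\circ(t_0)$.

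\begin{lemma}\label{lem:inc}
With high probability $n'\gtrsim n$ and the following hold.

(a) $\|D_b\|\lesssim1$ and $\|L_b(\Pi)\|\lesssim\eta$. For every $A$, $\|L_b(A)\|$ is at most a constant times the supremum of $\|A\|$ over bin $b$.

(b) $u^\t D_bu-v^\t D_bv\gtrsim1$ for all unit $u,v$ with $\Pi_0u=u$ and $\Pi_0v=0$.

(c) $\max_{j\le K}\|\hat G_j(A)-G_j(A)\|_{[s_*]}\lesssim\rho$ for $A=\tilde\Pi$. The same bound holds simultaneously for all symmetric polynomials $A$ of degree at most $K$ with at most $s_*$ nonzero rows and $\sup_\win\|A\|\le1$.

(d) $\|\check\Pi-\Pi_0\|\lesssim\rho+\eta+\ell$.
\end{lemma}

\begin{proof}
Under the common design every subject is regular when $m\ge m_0$. Under the irregular design, Chernoff's bound shows that a subject fails to be regular with probability $O(\delta^{-1}e^{-c\theta m\delta})$, which is at most $m^{-6}/4$ for $m\ge m_0$. Hence $P(n'<|\mathcal D_2|/2)\le m^{-3|\mathcal D_2|}\lesssim1/(nm)$. We condition on a design for $\mathcal D_2$ with $n'\ge|\mathcal D_2|/2$.

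For a regular subject, the normalized least squares Gram matrix on a block has eigenvalues bounded away from zero. Indeed, a polynomial of degree less than $r$ is controlled by its values at any $r$ points taken from alternate parts of the block. The fitted weights are therefore $O\{1/(m\theta\delta)\}$. It follows that the $w_{ibl}$ are supported in bin $b$, annihilate polynomials of degree less than $r$, and satisfy
\begin{equation}\label{eq:weights}
\sum_l|w_{ibl}|\lesssim1,\qquad \sum_lw_{ibl}^2\lesssim\frac1{m\theta\delta}\le\frac{\delta^\beta}\theta ,
\end{equation}
with constants free of $\theta$.

(a) Taylor expansion on the bin gives $\|\sum_{l'}w_{ibl'}C(t,t_{il'})\|\lesssim\delta^\beta$ uniformly in $t$, and likewise in the first argument. This proves the bounds on $D_b$ and $L_b(A)$. The same expansion of $\Xi$, together with \eqref{eq:comm}, gives the bound on $L_b(\Pi)$.

(b) Lemma \ref{lem:basic}(a), applied on each block, gives for unit $v$
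\[
\sd\Big[v^\t\Big\{\sum_lw_{ibl}X_i(t_{il})-\Delta_a^rX_i(t_b)\Big\}\Big]\lesssim(\theta\delta)^{\beta/2}.
\]
Applied on the bin, it gives $\sd\{v^\t\Delta_a^rX_i(t_b)\}\lesssim\delta^{\beta/2}$. Thus $D_b$ is within $O(\theta^{\beta/2})$ of $\delta^{-\beta}\cov\{\Delta_a^rX(t_b)\}$. For a small constant $\theta$, which we now fix, Assumption \ref{as:inc} proves (b) with $\Pi(t_b)$ in place of $\Pi_0$. Since $\|\Pi(t_b)-\Pi_0\|\lesssim\ell+\rho$ is small, (b) follows.

(c) For $j'\le K$, the weights $\tilde w_{ibl}=w_{ibl}x(t_{il})^{j'}$ annihilate polynomials of degree at most $r-1-K=k+2$. Taylor expansion and \eqref{eq:matern} give
\[
\Big|\sum_{l,l'}\tilde w_{ibl}\tilde w_{ib'l'}\kappa(t_{il}-t_{il'})\Big|\lesssim\delta^\beta(1+|b-b'|)^{\beta-k-3}.
\]
The exponent is at most $-2$, so the sums over $b'$ are $O(\delta^\beta)$. By \eqref{eq:dom} and \eqref{eq:weights}, for unit $v$ the vector $\delta^{-\beta/2}\{v^\t z_{ib}(x^{j'}I_p)\}_{i,b}$ has a covariance matrix of bounded operator norm. Since $\eps/M\lesssim\rho^2$, Lemma \ref{lem:basic}(c) gives, with high probability,
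\begin{equation}\label{eq:T}
\|\hat T_j(x^{j'}I_p)-E\hat T_j(x^{j'}I_p)\|_{[2s_*]}\lesssim(\eps/M)^{1/2}+\eps/M\lesssim\rho .
\end{equation}
For $A=\sum A_{j'}x^{j'}$ we have $\hat T_j(A)=\sum A_{j'}\hat T_j(x^{j'}I_p)$. This proves the claim for polynomials.

It remains to treat $\tilde\Pi$ when $\ell_1>\ell_2$. Condition on $\mathcal D_1$ and on the event of Lemma \ref{lem:pilot}. We claim that on each bin, $\tilde\Pi$ is within $O(\delta^{\beta/2})$ of a bounded polynomial $A_b$ of degree at most $K$. If $h\ge\delta$, the bin lies in one cell and $\tilde\Pi$ is itself such a polynomial. If $h<\delta$, then
\[
\eps\le mh^{2\alpha+1}\lesssim\delta^{2\alpha-\beta}\le\delta^\beta .
\]
Hence $\tau\lesssim\delta^{\beta/2}$, and the Taylor polynomial of $\Pi$ can serve as $A_b$.

Take $\tilde X_i$ from Lemma \ref{lem:basic}(a) on the bin. The weights annihilate $A_b\tilde X_i$, so $\var\{v^\t z_{ib}(\tilde\Pi)\}\lesssim\delta^\beta$. By independence of subjects, the covariance matrix of $\delta^{-\beta/2}\{v^\t z_{ib}(\tilde\Pi)\}_{i,b}$ has trace $O(n'M)$ and operator norm $O(M)$. Lemma \ref{lem:basic}(c) now bounds the deviation of $\hat T_j(\tilde\Pi)$ by a multiple of $(\eps/M)^{1/2}+\eps M^{-1/2}$. This is $O(\rho)$ because $\eps\le1$.

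(d) Let $\bar D=M^{-1}\sum_bD_b$. Then $E\hat T_0(I_p)$ is $\bar D$ plus a bounded multiple of $I_p$. By (a),
\[
\|[\Pi_0,\bar D]\|=\|G_0(\Pi)+G_0(\Pi_0-\Pi)\|\lesssim\eta+\ell+\rho .
\]
So $\bar D$ is within this distance of its block diagonal part relative to $\Pi_0$. By (b), that part has leading projection $\Pi_0$ and eigengap $\gtrsim1$. Apply Lemma \ref{lem:basic}(b) and \eqref{eq:T}.
\end{proof}

The last lemma is used for the lower bounds. Take $t_0=1/(2m)$. Fix a smooth function $\phi$ supported in $(-1,1)$ with $0\le\phi\le\phi(0)=1$. Let $\mathbf e_j$ be the coordinate vectors, and let $\Lambda$ be diagonal with first $d$ entries equal to $2$ and the others equal to $1$. For a unit vector $w$ orthogonal to $\mathbf e_1,\dots,\mathbf e_d$, let $O_w(a)$ be the rotation by the angle $a$ in the plane of $\mathbf e_1$ and $w$. Define
\begin{equation}\label{eq:alt}
X_w(t)=O_w\big[a\phi\{(t-t_0)/b\}\big]\Lambda^{1/2}\zeta(t),\qquad X_0(t)=\Lambda^{1/2}\zeta(t).
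\end{equation}
In the lower bounds all scales have their unrounded values.

\begin{lemma}\label{lem:kl}
Let $0<b\le1$ and $0<a\le c_1b^\alpha$ for a small constant $c_1$. Under either design, the Kullback--Leibler divergence of the data of one subject under $X_w$ from those under $X_0$ satisfies
\[
\mathrm{KL}\lesssim a^2\min\big(mb,\ b^{-\beta}+b/\delta\big).
\]
\end{lemma}

\begin{proof}
The components orthogonal to the plane of rotation are independent of those in it and have the same law under both models. We may therefore take $X_0=Z=(\sqrt2\zeta_1,\zeta_2)^\t$ and $X_w=Z+RZ$. Here $R(t)=aR_1\{(t-t_0)/b\}$, where $R_1$ is supported in $(-1,1)$ and each of its derivatives is bounded uniformly in $a$.

By the choice of $t_0$, the expected number of visits in the support of $R$ is $O(mb)$ under both designs. Conditioning on $Z$ and the design and using convexity of the divergence gives $\mathrm{KL}\lesssim a^2mb$.

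For the second bound, condition on the design only. Let $\mathbf Z$ be the stacked values of $Z$ at the visits, with covariance $\mathbf C$, and let $\mathbf R$ be the corresponding block diagonal matrix. Put
\[
\mathbf N=\mathbf C+\sigma^2I,\qquad \mathbf F=\mathbf N^{-1/2}\mathbf R\mathbf C^{1/2},\qquad \mathbf G=\mathbf N^{-1/2}\mathbf C^{1/2}.
\]
After whitening, the two covariance matrices are $I$ and $I+\mathbf F\mathbf G^\t+\mathbf G\mathbf F^\t+\mathbf F\mathbf F^\t$, and $\|\mathbf G\|\le1$. The Gaussian divergence is thus $O(\|\mathbf F\|_F^2)$ provided that $\|\mathbf F\|\le1/5$.

If $\mathbf g$ is the vector of values of a function $g\in\mathcal H$ and $\mathbf v$ is any vector, then
\begin{equation}\label{eq:split}
\|\mathbf N^{-1/2}(\mathbf g+\mathbf v)\|\lesssim\|g\|_{\mathcal H}+\|\mathbf v\| .
\end{equation}
The image of a unit vector under $\mathbf C^{1/2}$ is the vector of values of some $f$ with $\|f\|_{\mathcal H}\lesssim1$. By \eqref{eq:split} and \eqref{eq:mult}, $\|\mathbf F\|\lesssim\|R\|_{(\alpha)}\lesssim c_1$, so $\|\mathbf F\|\le1/5$.

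Split $Z=Z^-+Z^+$ into its frequencies below and above $1/\delta$. By \eqref{eq:split},
\[
\|\mathbf F\|_F^2=E\|\mathbf N^{-1/2}\mathbf R\mathbf Z\|^2\lesssim E\|RZ^-\|_{\mathcal H}^2+\sum_lE\|R(t_{il})Z^+(t_{il})\|^2 .
\]
The variance of $Z^+$ is $O(\delta^\beta)$. Averaged over the design, the last sum is therefore $O(a^2mb\delta^\beta)=O(a^2b/\delta)$. For the first term, let $\hat R$ be the Fourier transform of $R$. Since $(1+\omega^2)^\nu\lesssim(1+\omega'^2)^\nu+|\omega-\omega'|^{2\nu}$,
\begin{align*}
E\|RZ^-\|_{\mathcal H}^2&\lesssim\int_{|\omega'|\le1/\delta}\int\|\hat R(\omega-\omega')\|_F^2\,\frac{(1+\omega^2)^\nu}{(1+\omega'^2)^\nu}\,d\omega\,d\omega'\\
&\lesssim\int\|\hat R(\omega)\|_F^2\,(\delta^{-1}+|\omega|^{2\nu})\,d\omega\ \lesssim\ a^2(b/\delta+b^{-\beta}).\qedhere
\end{align*}
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:irr} and \ref{thm:com}]
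The loss is at most $2d\|\hat\Pi(t_0)-\Pi(t_0)\|^2\le2d$, and $\rho^2\ge1/(nm)$. We may therefore assume that $\rho$ is small, and it suffices to prove that, with high probability,
\begin{equation}\label{eq:goal}
\|\hat\Pi(t_0)-\Pi(t_0)\|\lesssim\min(\rho+\eta,\tau).
\end{equation}
Indeed, the square of the right side is $O\{\rho^2+\min(\eps,\eta^2)\}$. If $m<m_0$, then $\tau\lesssim\rho$, and Lemma \ref{lem:cov}(a) gives \eqref{eq:goal}. Let $m\ge m_0$ and work on the events of Lemmas \ref{lem:pilot} and \ref{lem:inc}.

We first show that
\begin{equation}\label{eq:step3}
\|\hat\Pi^1-\Pi(t_0)\|\lesssim\rho+\eta .
\end{equation}
This is trivial unless $\eta$ is small. We may thus assume that $\chi=\rho+\eta+\ell+1/M$ is as small as we wish relative to $\gamma_2$.

Put $P^*=\tilde\Pi+B^*$. By Lemmas \ref{lem:pilot} and \ref{lem:inc}(d), $P^*$ is feasible in \eqref{opt:main}, and $\sup_\win\|(P^*)^2-P^*\|\lesssim\rho$. Lemma \ref{lem:inc}(a) gives
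\[
\|G_j(P^*)\|\le\|G_j(\Pi)\|+\|G_j(P^*-\Pi)\|\lesssim\eta+\rho .
\]
By Lemma \ref{lem:inc}(c), it follows that $F(\hat P)\le F(P^*)\lesssim\rho+\eta$.

The difference $H=\hat P-P^*$ is a symmetric polynomial of degree at most $K$ with at most $4(K+1)s$ nonzero rows. Write $|H|=\sup_\win\|H\|$, and similarly for other matrix functions. Then $|H|\le2\gamma_2$. Linearity of $\hat G_j$ and Lemma \ref{lem:inc}(c) give
\begin{equation}\label{eq:GH}
\max_{j\le K}\|G_j(H)\|_{[s_*]}\lesssim\rho+\eta .
\end{equation}
Decompose $H=H_0+V+V^\t$, where $V=(I_p-\Pi_0)H\Pi_0$ and $H_0$ is block diagonal relative to $\Pi_0$.

The first term of $F$ controls $H_0$. We have
\[
(\hat P^2-\hat P)-\{(P^*)^2-P^*\}=P^*H+HP^*-H+H^2 .
\]
Moreover $\|\Pi_0H+H\Pi_0-H\|=\|H_0\|$ and $|P^*-\Pi_0|\lesssim\chi$. Hence
\begin{equation}\label{eq:H0}
|H_0|\lesssim\rho+\eta+(\chi+\gamma_2)|H| .
\end{equation}

The second term of $F$ controls $V$. The oscillation of $H$ over a bin is $O(|H|/M)$, so Lemma \ref{lem:inc}(a) gives
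\[
L_b(H)=[V(t_b)+V(t_b)^\t,D_b]+O(|H_0|+|H|/M).
\]
Let $V(t_b)=\sum_i\varsigma_iv_iu_i^\t$ be a singular value decomposition, so that $\Pi_0u_i=u_i$ and $\Pi_0v_i=0$. Using $V^2=0$ and Lemma \ref{lem:inc}(b),
\[
\big\langle V(t_b),[V(t_b)+V(t_b)^\t,D_b]\big\rangle=\sum_i\varsigma_i^2(u_i^\t D_bu_i-v_i^\t D_bv_i)\gtrsim\|V(t_b)\|_F^2 .
\]
Write $V=\sum_jV_jx^j$. Each $V_j$ has rank at most $d$ and norm $O(|V|)$, and all are supported on a common set $S\times S$ with $|S|\le s_*$. By \eqref{eq:GH},
\[
\frac1M\sum_b\langle V(t_b),L_b(H)\rangle=\sum_j\langle V_j,G_j(H)\rangle\lesssim(\rho+\eta)|V| .
\]
Since $M^{-1}\sum_b\|V(t_b)\|_F^2\gtrsim|V|^2$, the last three displays imply
\begin{equation}\label{eq:V}
|V|\lesssim\rho+\eta+|H_0|+|H|/M .
\end{equation}
Together, \eqref{eq:H0} and \eqref{eq:V} give $|H|\lesssim\rho+\eta+(\chi+\gamma_2)|H|$, with a constant that does not depend on $\gamma_2$. For small $\gamma_2$ the last term is absorbed. Thus $\|\hat P(t_0)-\Pi(t_0)\|\lesssim\rho+\eta$. By Weyl's inequality, $\|\hat\Pi^1-\hat P(t_0)\|\le\|\hat P(t_0)-\Pi(t_0)\|$, which proves \eqref{eq:step3}.

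Finally, consider Step 4. If $\tau>1$, then \eqref{eq:goal} follows from \eqref{eq:step3} and the trivial bound of one. If $\tau\le1$, Lemma \ref{lem:cov}(a) gives $\|\bar\Pi(t_0)-\Pi(t_0)\|\le\gamma_1\tau/2$ with high probability, for large $\gamma_1$. If $\hat\Pi^1$ is kept, its error is at most $3\gamma_1\tau/2$. If it is replaced, its error exceeds $\gamma_1\tau/2$, so the replacement has smaller error. In both cases \eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:irr} and \ref{thm:com}]
We use the sparse Varshamov--Gilbert bound \citep[Chapter 4]{rigollet}. For $1\le s'\le p'/8$, it provides a set of vectors in $\{0,1\}^{p'}$ with $s'$ ones each and mutual Hamming distances at least $s'/2$, whose log-cardinality is at least $(s'/8)\log\{1+p'/(2s')\}$. Take $s'=s-d$ and $p'=p-d$, normalize the vectors, and place them in the last $p-d$ coordinates. This gives a set $\mathcal W$ of at least two unit vectors, with mutual distances $\gtrsim1$ and $\log|\mathcal W|\gtrsim n\eps$.

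In each construction below, $\Pi(t_0)$ is obtained from the projection onto the first $d$ coordinates by a rotation $O_w$ through an angle of order $a$. These projections, including the unrotated one, are at mutual distances $\gtrsim a$. Fano's method \citep[Theorem 2.5]{tsybakov} bounds the minimax risk below by a multiple of $a^2$ if each divergence of the full data from the null model is at most $(\log|\mathcal W|)/10$. It is therefore enough that the divergence per subject is $O(c_1^2\eps)$, with $c_1$ small.

For $a\le c_1b^\alpha$, the processes \eqref{eq:alt} belong to $\mathcal F(s,0)$ by Lemma \ref{lem:example}. We apply Lemma \ref{lem:kl} with three choices of $(a,b)$.

(i) Take $b=1\wedge(\eps/m)^{1/(2\alpha+1)}$ and $a=c_1b^\alpha$. Then $a^2mb\le c_1^2\eps$, which gives the first term of $\psi$.

(ii) Take $b=1\wedge\ell$ and $a^2=c_1^2\{1\wedge(\eps\delta/\ell)\}$. Since $\ell\ge\ell_2$, we have $a\le c_1b^\alpha$. Since $b\ge\ell_1$, we have $b^{-\beta}\le b/\delta$. Finally $a^2b/\delta\le c_1^2\eps$. This gives $\eps\delta/\ell$, the second term of $\psi$.

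(iii) Under the common design, take $b=1/(2m)$ and $a=c_1b^\alpha$. No visit is affected, so the divergence is zero. This gives $m^{-2\alpha}$.

For the remaining term, let $a=c_1(1\wedge\sqrt\eps\wedge\eta)$ and
\[
X(t)=\Lambda^{1/2}\zeta(t)+U,\qquad U\sim N\big(0,\ I_p+a(\mathbf e_1w^\t+w\mathbf e_1^\t)\big),
\]
with $U$ independent of $\zeta$. The null model has $a=0$. The projection $\Pi$ is constant, and the angle of rotation is $\frac12\arctan(2a)$. Assumptions \ref{as:gap}--\ref{as:smooth} hold, with \eqref{eq:dom} following from \eqref{eq:const}. Assumption \ref{as:inc} holds because the increments are those of $\Lambda^{1/2}\zeta$ and $a$ is small. Also
\[
\Xi(t,t')=\{\kappa(t-t')-1\}\,\Pi\Lambda(I_p-\Pi),
\]
so $\|\Xi\|_{(\beta)}\lesssim a$, which is at most $\eta$ for small $c_1$. The divergence per subject is at most that between the laws of $U$, which is $O(a^2)$. This gives $\min(\eps,\eta^2)$.

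Each of these bounds is truncated at one. Taking the largest completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lq}]
Put $s_0=(1\wedge\psi_q)^{1-g}$ and $s=(d+1)\lceil s_0\rceil$. Since $\psi_q\ge(nm)^{-1/g}$, we have $s_0\le(nm)^{q/2}\le\sqrt p$. Hence Assumption \ref{as:dim} holds and $\eps\asymp s_0\eps_0$.

Each of the terms that make up $\rho^2$ has order $c's_0^{\iota}$ for some exponent $\iota\ge0$ and some $c'$ depending on $\eps_0$ and $m$. The corresponding term $\psi'$ of $\psi_q$ solves $\psi'=c'(\psi')^{(1-g)\iota}$. Thus
\[
\frac{c's_0^\iota}{1\wedge\psi_q}=\Big(\frac{\psi'}{1\wedge\psi_q}\Big)^{1+(g-1)\iota},
\]
and it follows that $1\wedge\rho^2\asymp1\wedge\psi_q$.

For the upper bound we may assume that $\psi_q$ is small. Keeping the $\lceil s_0\rceil$ largest entries of a basis vector leaves a squared error of at most $R_q^{2/q}s_0^{1-2/q}=R_q^{2/q}\psi_q$. The projection onto the span of the truncated vectors then satisfies \eqref{eq:approx}, which is the only sparsity condition used for the upper bounds.

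For the lower bound, use constructions (i)--(iii), in which $a^2\lesssim c_1^2(1\wedge\psi_q)$. The rotated basis vector satisfies $\|u\|_q^q\le1+a^qs^{1-q/2}\le2$ for small $c_1$, so these processes belong to $\mathcal F_q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plateau}]
(a) Let $X$ be constant in time with covariance $O_w(a)\Lambda O_w(a)^\t$, where $a=c_1(1\wedge\sqrt\eps)$. This process is decoupled and satisfies Assumptions \ref{as:gap}--\ref{as:smooth}, by \eqref{eq:const}. The divergence per subject is $O(a^2)$, so Fano's method applies as before.

(b) Let $O=O_w(\pi/4)$ with $w=\mathbf e_{d+1}$, and let $X=O\Lambda^{1/2}\zeta$. The support is $J=\{1,\dots,d+1\}$. Let $\hat S$ be the $J\times J$ block of the smoothed matrix, with leading projection $\hat\Pi$. Put $u=O\mathbf e_1$ and $v=Ow$. Since $\hat\Pi$ commutes with $\hat S$,
\[
|u^\t\hat Sv|=|u^\t[\Pi-\hat\Pi,\hat S]v|\le2\|\hat\Pi-\Pi\|\,\|\hat S\| .
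\]
Condition on the design. The projections of the data on $u$ and on $v$ are independent. By \eqref{eq:const} and the Schur product theorem,
\[
E(u^\t\hat Sv)^2\gtrsim\sum_i\Big(\sum_lw_{il}\Big)^2\ge\frac1n .
\]
The $L^1$ and $L^2$ norms of a Gaussian quadratic form are equivalent, and $E\|\hat S\|^2\lesssim1$. The Cauchy--Schwarz inequality gives $E\|\hat\Pi-\Pi\|^2\gtrsim1/n$.
\end{proof}

\end{document}
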